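# Repeated Editing with a Fixed Number of Neighbors Approaches the Bayes Risk in High Dimension

Claude

*Autonomous unpublished manuscript*

Abstract—**A nearest neighbor rule is studied in which the preclassified samples are edited repeatedly until nothing more is deleted. There are two classes with arbitrary densities in $d$ dimensions, and the number of samples tends to infinity with $d$ held fixed. If a sample is retained only when all of its $K$ nearest neighbors agree with it, for any fixed $K\ge6$, the asymptotic risk exceeds the Bayes risk by at most $C\exp(-cd/\ln d)$. The constants depend only on $K$. The same bound holds for repetition of Wilson's three-neighbor majority editing when the less probable class has a posteriori probability at most $1/5$ everywhere. The exponent has the best possible order apart from the logarithm. When a fixed infinite system of noise coordinates is appended to the samples, both rules attain the Bayes risk exactly, in every dimension, under the same assumptions.**

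## I. Introduction

Editing of training data is attractive in the following circumstances. 1) Preclassified samples are plentiful, but many belong to the class that is less probable at their location. 2) The distributions are unknown. 3) Samples can be compared by distance. 4) A decision is to be made by looking up one stored sample. Ideally the misleading samples would be deleted, and the lookup would have the Bayes risk. The question is whether a vote among a few neighbors can accomplish this.

We show that, for two classes with densities and in the limit of many samples, it can do so to within an error that vanishes as the dimension grows. It suffices to require unanimity among six neighbors and to repeat the editing until it stops. No parameter is adjusted to the sample size or to the problem.

Cover and Hart [1] found the asymptotic risk of the $K$-nearest neighbor rule. For fixed $K$ it generally exceeds the Bayes risk, by an amount that does not depend on the dimension. Wilson [2] introduced editing to reduce this excess and recommended one round with three neighbors. Wagner [3] simplified the convergence proof. Penrod and Wagner [4] observed that the retained samples are not distributed as the risk calculation in [2] supposes, and they treated a one-dimensional variant. Tomek [5] studied repeated editing experimentally. Stricter votes were considered by Koplowitz and Brown [6], and unanimity by Hattori and Takahashi [7]. The closest earlier claim is that of Devijver and Kittler [8]. They repartition the data at random in each round and argue for convergence to the Bayes risk by iterating a one-round formula, treating the survivors as independent samples. Here there is no repartitioning, and the dependence between rounds is the main difficulty.

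Other routes to the Bayes risk let the number of neighbors grow (Stone [9]; Bahri, Jiang, and Gupta [10] for filtering), select a scale from the data (Kontorovich and Weiss [11]), or combine a growing number of subsamples (Ryu and Kim [12]).

### The Samples

Let $(X,\theta),(X_1,\theta_1),\dots,(X_N,\theta_N)$ be independent and identically distributed. The class $\theta$ equals $s\in\{1,2\}$ with probability $\eta_s$. Given $\theta=s$, the point $X$ has density $f_s$ on Euclidean space $E^d$. No continuity is assumed. The pairs $(X_i,\theta_i)$ are the preclassified samples, and $X$ is to be classified.

### The Rules

Call two distinct samples *friends* if their classes agree and *enemies* otherwise. In one round of editing, all remaining samples are examined simultaneously. A sample is retained if its $a$th nearest remaining friend is strictly closer than its $b$th nearest remaining enemy. A missing neighbor is at infinite distance. Put $K=a+b-1$. When $K$ neighbors exist, the condition says that at least $a$ of the $K$ nearest are friends. Two cases are considered.

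a) *Majority editing:* $K$ is odd and $a=b=(K+1)/2$. This is the editing of [2].

b) *Unanimous editing:* $a=K$ and $b=1$.

Rounds are numbered $0,1,2,\dots$. A sample is *alive at time* $t$ if it has passed rounds $0,\dots,t-1$. The *repeatedly edited rule* continues until a round deletes nothing. It then assigns to $X$ the class of the nearest remaining sample, or class 1 if none remains. Its probability of error is $R_N$, and the Bayes risk is $R^*$.

The *augmented rule* differs only in the distance. Every sample, including $X$, receives an independent sequence $\xi=(\xi_1,\xi_2,\dots)$ of independent uniform points on a circle of circumference one. The distance between $(x,\xi)$ and $(x',\xi')$ is

$$\max\Big(\|x-x'\|,\ \sup_j |\xi_j-\xi_j'|/j\Big),$$

where $|\cdot|$ is distance along the circle. The added coordinates carry no information about the class.

### Examples of the Effect of Repetition

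Suppose that the less probable class has a posteriori probability $0.2$ everywhere, so that $R^*=0.2$. The single-nearest neighbor rule has asymptotic risk $0.320$, and the three-nearest neighbor rule has $0.262$. The expression in [2] for one round of three-neighbor editing gives $0.217$. By Theorem 3 below, repeating that same editing gives an asymptotic risk that tends to $0.2$ as $d$ grows.

If the probability is $0.4$ instead, the three figures are $0.480$, $0.470$, and $0.453$. Repeated unanimous editing with six neighbors gives an asymptotic risk that tends to $0.4$. In both examples the corresponding augmented rule has asymptotic risk exactly $R^*$, even for $d=1$.

## II. Preliminary Development

### A Posteriori Probabilities and the Risk

Let $f=\eta_1f_1+\eta_2f_2$, let $\mu$ be the distribution with density $f$, and let $p_s(x)=\eta_sf_s(x)/f(x)$. Then

$$R_N-R^*=\mathbb E\big[\,|p_1(X)-p_2(X)|\ \mathbf 1\{\text{the decision differs from Bayes' decision}\}\big].\tag{1}$$

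### Overlap of Hyperspheres

For either distance, let $S(z,r)$ be the ball of radius $r$ about $z$, and let $V(r)$ be its volume. The function $V$ is continuous and strictly increasing, so ties in distance have probability zero. Put

$$\varphi_r(z)=\operatorname{vol}\big(S(0,r)\cap S(z,r)\big)/V(r).$$

Call $\kappa$ an *overlap bound* if $\operatorname{vol}\{z:\varphi_r(z)>\kappa\}\le\kappa V(r)$ for all sufficiently small $r$.

*Lemma 1:* For Euclidean distance, $(4/5)^{d/2}$ is an overlap bound. For the augmented distance, every $\kappa>0$ is an overlap bound.

*Proof:* In the Euclidean case the intersection lies in a ball of squared radius $r^2-\|z\|^2/4$. Hence $\varphi_r(z)>(4/5)^{d/2}$ requires $\|z\|^2<4r^2/5$, which proves the first statement.

An augmented ball is the product of a Euclidean ball and arcs of lengths $\min(1,2jr)$. The quantity $\int\varphi_r^2/V(r)$ factors in the same way. Each factor is at most one, and the factor for the $j$th arc equals $2/3$ when $4jr\le1$. Thus $\int\varphi_r^2/V(r)\to0$ as $r\to0$. Markov's inequality gives the second statement. Q.E.D.

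### A Limiting Tree

When the overlap is small, the neighbors of a sample are seldom neighbors of one another. The appropriate model is the Poisson-weighted infinite tree of Aldous and Steele [13]. Holroyd, Martin, and Peres [14] used it as a limit of high-dimensional Euclidean space in their study of stable matchings.

Every vertex has infinitely many children. The weights of the edges to its children form a unit-rate Poisson process on $(0,\infty)$, independently for different vertices. Vertices receive classes independently, with fixed probabilities $p_1,p_2$. Editing uses the edge weights as distances, and nonadjacent vertices are infinitely far apart. The root may instead represent the sample to be classified. It then takes no part in the editing and is called *unclassified*.

### Survival Probabilities

Call a child *available at time* $t$ if it is alive at time $t$ when editing is run on its subtree together with its parent, the parent never being deleted. For a child of an unclassified root, available simply means alive. Holding the parent fixed is the device of the dynamic cavity method; see Kanoria and Montanari [15].

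Let $F=(F_j)$ and $H=(H_j)$ be sequences of bounded nonnegative functions on $(0,\infty)$, nonincreasing in $j$. Take two independent unit-rate Poisson processes on the positive quadrant. A point $(w,y)$ of the first represents a friend of a test vertex, at distance $w$, present at time $j$ if $y\le F_j(w)$. The second process and $H$ describe enemies in the same way.

Let $G_t(F,H)$ be the probability that the test vertex passes rounds $0,\dots,t-1$. Let $G_t^{w+}$ and $G_t^{w-}$ be this probability when a permanent friend or a permanent enemy, respectively, is added at distance $w$. All three increase with $F$, decrease with $H$, and involve only times $j<t$. Writing $s'$ for the class other than $s$, define recursively

$$\begin{aligned}\rho_t^{(s)}&=p_sG_t(B^{(s)},A^{(s')}),\\ B_t^{(s)}(w)&=p_sG_t^{w+}(B^{(s)},A^{(s')}),\\ A_t^{(s)}(w)&=p_sG_t^{w-}(B^{(s)},A^{(s')}).\end{aligned}\tag{2}$$

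*Lemma 2:*

a) If a vertex is alive at time $t$, its children alive at time $t$ are exactly those available at time $t$.

b) The weights of the class $s$ children available at time $t$ form a Poisson process. Its intensity is $B_t^{(s)}$ if the parent has class $s$, $A_t^{(s)}$ if the parent has class $s'$, and $\rho_t^{(s)}$ if the parent is unclassified.

c) $A_t^{(s)}\le\rho_t^{(s)}\le B_t^{(s)}$. If $p_1\ge\alpha p_2$ with $\alpha\ge1$, then $A_t^{(1)}\ge\alpha A_t^{(2)}$, and likewise for $B$ and $\rho$.

*Proof:* The subtree of a child meets the rest of the tree only at the parent. While the parent is alive, the subtree therefore evolves as if the parent were permanent. This proves a).

Given the parent's class, the children, marked by their classes and times of availability, form an independently marked Poisson process. By a), applied to the child, and by induction on $t$, the mark probabilities are those in (2). This proves b).

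A permanent friend can only help, and a permanent enemy can only hurt. This gives the first part of c). If the remaining inequalities hold before time $t$, a class 1 vertex has larger friend intensities and smaller enemy intensities than a class 2 vertex. Then (2) gives the inequalities at time $t$. Q.E.D.

## III. Asymptotic Properties of Repeated Editing

We first show that editing on the tree removes the less probable class while preserving a positive density of the other. We then carry this conclusion to the samples.

### Convergence on the Tree

*Definition:* The pair $(p_1,p_2)$ is *$(t,\lambda,\sigma)$-cleaned* if $\rho_t^{(2)}\le\sigma$ and there are numbers $1\ge\lambda_0\ge\dots\ge\lambda_t\ge\lambda$ such that, for all $j\le t$ and $z>0$,

$$\int_0^zA_j^{(1)}\ge\lambda_jz-K,\qquad\int_0^z\big(B_j^{(1)}+B_j^{(2)}\big)\le3\lambda_jz+2K.\tag{3}$$

**Theorem 1**

a) Use unanimous editing with $K\ge6$. If $p_1\ge(1+2^{-m})p_2$ for an integer $m\ge0$, then for every $t$ the pair is $(t,\lambda,\sigma)$-cleaned with

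$$\lambda=2^{-K(5m+7)-2},\qquad\sigma=32^{-t}.$$

b) For each $q<1/2$ there is a number $K_0(q)$, equal to 3 when $q\le1/5$, with the following property. Under majority editing with odd $K\ge K_0(q)$, every pair with $p_2\le q$ is $(t,2/5,(13/14)^t)$-cleaned for every $t$.

The two parts are proved in Appendixes I and II.

### Convergence for the Samples

The tree describes only a limited number of rounds, whereas the number of rounds used by the rule is not bounded in advance. The next theorem includes a proof that the later rounds do little harm.

**Theorem 2**

For either kind of editing there is a number $t_K$, depending only on $K$, for which the following holds. Let $t\ge t_K$, let $\lambda\ge e^{-t}$, and let $\kappa$ be an overlap bound for the distance in use. Suppose that $(p_1(x),p_2(x))$ is $(t,\lambda,\sigma)$-cleaned for every $x$ in a measurable set $\Delta\subset E^d$. Let $\mathcal E$ be the event that, when editing ends, the remaining sample nearest to $X$ has class 2 or does not exist. Then

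$$\limsup_{N\to\infty}P[X\in\Delta,\ \mathcal E]\le48t^9\lambda^{-3}\sigma+e^{-t}+\kappa t^{9t}.$$

The proof is given in Appendix III.

### The Asymptotic Risk

**Theorem 3**

Consider two classes with densities on $E^d$, $d\ge2$. Suppose that either

a) editing is unanimous and $K\ge6$; or

b) editing is by majority, $\min(p_1(X),p_2(X))\le q<1/2$ with probability one, and $K\ge K_0(q)$ is odd. In particular, $K=3$ is allowed when $q\le1/5$.

Then there are constants $C,c>0$, depending only on $K$, such that the repeatedly edited rule satisfies

$$\limsup_{N\to\infty}R_N\le R^*+C\exp(-cd/\ln d).$$

**Theorem 3′**

For two classes with densities on $E^d$, $d\ge1$, and under a) or b) of Theorem 3, the augmented rule satisfies $R_N\to R^*$.

*Proof of Theorems 3 and 3′:* Let $t$ be sufficiently large in terms of $K$. We claim that

$$\limsup_{N\to\infty}(R_N-R^*)\le C'e^{-c't}+2\kappa t^{9t},\tag{4}$$

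where $C',c'>0$ depend only on $K$.

In case a), take $m=\lfloor t/(5K)\rfloor$ in Theorem 1a). Then

$$\lambda\ge2^{-t-7K-2}\ge e^{-t},\qquad\lambda^{-3}\sigma\le(e^3/32)^t,$$

and $e^3<32$. Apply Theorem 2 to $\Delta=\{p_1\ge(1+2^{-m})p_2\}$, and again with the classes interchanged. Outside these two sets $|p_1-p_2|\le2^{-m}$. Thus (1) gives (4).

In case b), apply Theorems 1b) and 2 to $\{p_2\le q\}$, and again with the classes interchanged. The two sets together have probability one, so (4) follows.

For Euclidean distance take $\kappa=(4/5)^{d/2}\le e^{-0.11d}$ and $t=\lfloor d/(100\ln d)\rfloor$. Then $t^{9t}\le e^{0.09d}$, which proves Theorem 3 for large $d$. Increasing $C$ covers the other dimensions. For the augmented distance, Lemma 1 allows us to let $\kappa\to0$ in (4), and then $t\to\infty$. Q.E.D.

### The Role of the Dimension

With Euclidean distance, the worst-case excess risk cannot decrease faster than exponentially in $d$.

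**Theorem 4**

Let $X$ have a density on $E^d$, and let $p_2(x)=q\in(0,1/2)$ everywhere. For either kind of editing with Euclidean distance and fixed $K$,

$$\liminf_{N\to\infty}(R_N-R^*)\ge\frac{(1-2q)\,(q3^{-d})^{K+1}}{e\,(K+1)!}.$$

*Proof:* Given $X=x$, choose $r$ with $N\mu(S(x,3r))=1$. For $\mu$-almost every $x$, Lebesgue's differentiation theorem gives $N\mu(S(x,r))\to3^{-d}$. Consider the event that $S(x,3r)$ contains exactly $K+1$ samples, all of class 2 and all in $S(x,r)$. Its probability tends to $e^{-1}(q3^{-d})^{K+1}/(K+1)!$. On this event each of these samples has the other $K$ as its nearest neighbors. None is ever deleted, and the decision is class 2. Apply (1) and Fatou's lemma. Q.E.D.

## IV. Conclusions

For a fixed number of neighbors, the asymptotic risk of the ordinary nearest neighbor rule is unaffected by the dimension. Repeated editing behaves differently. Small groups of misleading samples can protect one another forever, but such groups become rare in high dimension. For two classes with densities, the worst-case asymptotic excess risk of repeated six-neighbor unanimous editing is $\exp(-d^{1+o(1)})$. Uninformative coordinates remove the excess entirely. Wilson's three-neighbor editing, when repeated, has the same properties over the problems in which the local Bayes error never exceeds $1/5$.

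These results take $N\to\infty$ first. They do not bound the number of samples required, and the constants are too large to guide practice. We have not settled unanimous editing with two to five neighbors, or three-neighbor majority editing when the local Bayes error exceeds $1/5$.

## Appendix I
## Unanimous Editing on the Tree

*Proof of Theorem 1a):* The following statements are proved in turn.

1) The probability of passing further rounds can be bounded from the intensities beyond the current neighbors.
2) The total advantage that a vertex confers on its friends is bounded.
3) The density of class 2 decreases by a factor of at least 32 in every round.
4) The relative advantage of class 1 doubles every five rounds until it is large.
5) After that, class 1 loses at most half of its density.

*Details of Proof:* Write $\rho_t,A_t,B_t$ for the class 2 quantities. If $p_2=0$, they vanish and $\rho_t^{(1)}=1$, and only step 2) for class 1 is needed to obtain (3). Assume therefore that $p_2>0$.

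**1)** Let $r_j$ be the distance from the test vertex to its $K$th nearest friend present at time $j$, and let $r_{-1}=0$. These distances are nondecreasing. Enemies only disappear with time, so an enemy need be checked only in the first round whose radius reaches it. Hence

$$G_t(F,H)=\mathbb E\exp\Big(-\sum_{j<t}\int_{r_{j-1}}^{r_j}H_j\Big).\tag{5}$$

For $G_t^{w+}$, the permanent friend is counted in defining $r_j$. For $G_t^{w-}$, the factor $\mathbf 1\{r_{t-1}<w\}$ is inserted. We also use these formulas as definitions when the bounded nonnegative functions $H_j$ are not monotone in $j$. They then describe a test in which round $j$ uses a fresh Poisson process of enemies, of intensity $H_j$, beyond $r_{j-1}$.

Condition on $r=r_{t-1}$, on the distances of the friends within $r$, and on their presence at times before $t$. These data determine the exponent in (5). Since $r$ is a stopping time in the distance variable, the friends beyond $r$ retain their Poisson law.

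*Lower bound.* Suppose that $H$ is nonincreasing in time, that $u\ge t$, and that $F_u\ge x>0$ and $H_t\le x'$ for constants $x,x'$. Rounds $t,\dots,u$ add at most $x'(r_u-r)$ to the sum in (5). Conditionally, $r_u-r$ is at most a sum of $K$ independent exponential variables of rate $x$. Thus

$$G_{u+1}(F,H)\ge G_t(F,H)\Big(\frac{x}{x+x'}\Big)^K.\tag{6}$$

By induction, all $\rho_t^{(s)}$ are therefore positive, and the radii used below are finite.

*Upper bound.* Suppose that $t=0$ or $B_t\le B_{t-1}/16$. Suppose also that $H_t\ge\beta Q$, where $\beta>0$, $0\le Q\le B_t$, and $\int_0^\infty(B_t-Q)\le\gamma$. Then

$$G_{t+1}(B,H)\le G_t(B,H)\Big(\frac{1+\beta/16}{1+\beta}\Big)^Ke^{\beta\gamma}.\tag{7}$$

The same inequality holds for $G^{w+}$ with an extra factor $1+\beta$ on the right.

To prove this, use the same conditioning. A nonpermanent friend at distance $w'$ among the $K$ nearest at time $t-1$ is still present at time $t$ with probability $B_t(w')/B_{t-1}(w')\le1/16$, independently of the others. Let $J$ be the number lost, with $J=K$ when $t=0$. To pass round $t$, the vertex must find $J$ friends beyond $r$ before the first enemy.

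Call a friend $(w',y)$ *ordinary* if $y\le Q(w')$. Let $Z$ count the other nonpermanent friends beyond $r$ present at time $t$. It is Poisson with mean at most $\gamma$. Let $z=1$ if there is a permanent friend beyond $r$, and $z=0$ otherwise.

Reduce the enemy intensity to $\beta Q$. Since $\int Q=\infty$, the ordinary friends and the enemies form an infinite sequence. Each member is a friend with probability $1/(1+\beta)$, independently of the other members and of $J$ and $Z$. Passing requires that the first $(J-Z-z)_+$ members be friends. Its conditional probability is therefore at most $\mathbb E(1+\beta)^{Z+z-J}$.

The variable $Z$ contributes at most $e^{\beta\gamma}$. Each nonpermanent old friend contributes at most $(1+\beta/16)/(1+\beta)$. A permanent friend either lies beyond $r$ or takes the place of one such old friend. In both cases it costs at most a factor $1+\beta$. This proves (7) and its variant.

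**2)** For either class and $t\ge1$,

$$K\rho_t^{(s)}=\int_0^\infty B_{t-1}^{(s)}(w)\big[B_t^{(s)}(w)-A_t^{(s)}(w)\big]\,dw.\tag{8}$$

Indeed, a test vertex that passes rounds $0,\dots,t-1$ has exactly $K$ friends present at time $t-1$ within $r_{t-1}$. Count these friends by the Mecke formula [16, Theorem 4.1]. That formula expresses an expected sum over Poisson points as an integral, against the intensity, over the position of one added point.

An added friend at $w$ that is present at time $t-1$ acts as a permanent friend in all the rounds concerned. It is among the $K$ nearest exactly when $w<r_{t-1}$, the radius being computed without it. Hence

$$KG_t=\int_0^\infty B_{t-1}^{(s)}(w)\,P[\text{pass with a permanent friend at }w,\ w<r_{t-1}]\,dw.$$

When $w>r_{t-1}$, a permanent friend has no effect, and the probability of passing with $w>r_{t-1}$ is $G_t^{w-}$. The probability under the integral is thus $G_t^{w+}-G_t^{w-}$. Multiplying by $p_s$ gives (8).

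Since $B_{t-1}^{(s)}\ge\rho_{t-1}^{(s)}$, it follows that

$$\int_0^\infty\big(B_t^{(s)}-A_t^{(s)}\big)\le K\rho_t^{(s)}/\rho_{t-1}^{(s)}\le K.\tag{9}$$

For $t=0$ the integral is zero.

**3)** For all $t\ge1$,

$$\rho_t\le\rho_{t-1}/32,\qquad B_t\le B_{t-1}/16.\tag{10}$$

Suppose that $t=0$ or that (10) holds at $t$. By (9) and Lemma 2c), we may apply (7) with $H=A^{(1)}$, $Q=A_t$, $\beta=1$, and $\gamma=K/32$. The factor in (7) is

$$\big(\tfrac{17}{32}e^{1/32}\big)^K\le0.55^6<1/32.$$

With a permanent friend it is less than $1/16$. This proves (10) at $t+1$. In particular, $\rho_t\le32^{-t}$.

**4)** Put $w_0=0$ and $w_j=2K/\rho_{j-1}$ for $j\ge1$. Let $\Pi(u,\varepsilon)$ denote the statement

$$A_j^{(1)}(w)\ge(1+\varepsilon)A_j(w)\quad\text{for all }j\ge u\text{ and }w\ge w_j.$$

Lemma 2c) gives $\Pi(0,2^{-m})$.

Assume $\Pi(u,\varepsilon)$ with $0<\varepsilon\le1$. Let $H_j^\beta(w)=\beta A_j(w)$ when $j\ge u$ and $w\ge w_j$, and let $H_j^\beta(w)=A_j(w)$ otherwise. Fix $t=u+T$ with $T\ge1$, fix $w\ge w_t$, and set

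$$g(\beta)=G_t^{w-}(B,H^\beta).$$

We allow $w=\infty$, meaning that there is no permanent enemy; then $A_t^{(s)}(w)$ means $\rho_t^{(s)}$. By monotonicity,

$$A_t(w)\le p_2\,g(1+\varepsilon),\qquad A_t^{(1)}(w)\ge p_2\,g(1).$$

The exponent in (5) is affine in $\beta$, so Hölder's inequality gives

$$g(1+\varepsilon)\le g(1)^{1-\varepsilon}g(2)^\varepsilon.$$

To bound $g(2)$, discard the permanent enemy. Apply (7) in each round $j=u,\dots,t-1$ with $\beta=2$ and $Q=A_j\mathbf 1_{[w_j,\infty)}$. By (9) and (10),

$$\int_0^\infty(B_j-Q)\le K/32+\rho_jw_j\le3K/32.$$

Therefore

$$g(2)\le\big(\tfrac38e^{3/16}\big)^{KT}G_u(B,A).$$

To bound $g(1)$, note that $\mathbb Er_{t-1}\le K/\rho_{t-1}$, so $P[r_{t-1}<w]\ge1/2$. Adding friends increases both the indicator of this event and the conditional probability of passing given the friends. Bounded increasing functions of a Poisson process are nonnegatively correlated, by the Harris inequality [16, Theorem 20.4]. Combining this with (6), used in each round $j$ with $x=x'=\rho_j$, gives

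$$g(1)\ge\tfrac12G_t(B,A)\ge\tfrac12\,2^{-KT}G_u(B,A).$$

Since $\frac34e^{3/16}<0.905$, we obtain

$$A_t(w)\le\big(2\cdot0.905^{KT}\big)^\varepsilon A_t^{(1)}(w).\tag{11}$$

For $T\ge5$ the quantity in parentheses is at most $2\cdot0.905^{30}<e^{-2}$. As $e^{2\varepsilon}\ge1+2\varepsilon$, the statement $\Pi(u+5,2\varepsilon)$ follows. By induction, $\Pi(5m,1)$ holds.

**5)** Put $\tau=5m+7$. Apply (11) with $u=5m$, $\varepsilon=1$, $T=7$, and $w=\infty$. Since $0.905^7<1/2$ and $K\ge6$,

$$\rho_\tau\le2^{1-K}\rho_\tau^{(1)}\le\rho_\tau^{(1)}/(4K).$$

If $u\ge\tau$ and $\rho_u^{(1)}\ge\rho_\tau^{(1)}/2$, then (6), with $x=\rho_\tau^{(1)}/2$ and $x'=\rho_\tau$, gives

$$\rho_{u+1}^{(1)}\ge\rho_\tau^{(1)}\Big(1+\frac1{2K}\Big)^{-K}\ge\rho_\tau^{(1)}/2.$$

Also $\rho_\tau^{(1)}\ge\frac12G_\tau(B,A)\ge2^{-K\tau-1}$. Hence $\rho_j^{(1)}\ge2^{-K\tau-2}$ for every $j$.

Finally, take $\lambda_j=\rho_j^{(1)}$. Both inequalities in (3) follow from (9) and Lemma 2c). Q.E.D.

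## Appendix II
## Majority Editing on the Tree

*Proof of Theorem 1b):* Write $K=2k+1$. Let $h(n,x,j)$ be the probability of at least $j$ successes in $n$ independent trials with success probability $x$. Suppose that $\ell>0$ and $x=\ell/(\ell+q)$ satisfy

$$\ell\le(1-q)\,h(2k+1,x,k+1).\tag{12}$$

Put $\ell'=(1-q)\,h(2k,x,k+1)$.

A class 1 vertex passes rounds $0,\dots,t$ if its $(k+1)$th friend present at time $t$ precedes its $(k+1)$th enemy present at time zero. With a permanent enemy added, it suffices that this friend precede the $k$th nonpermanent enemy. The enemies have intensity at most $q$. Induction therefore gives

$$\rho_t^{(1)}\ge\ell,\qquad A_t^{(1)}\ge\ell'\qquad\text{for all }t.$$

Let $u_t=\sup_wB_t^{(2)}(w)$, so that $\rho_t^{(2)}\le u_t\le q$. A class 2 vertex with a permanent friend passes round $t$ only if its $k$th nonpermanent friend precedes its $(k+1)$th enemy. Consequently

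$$u_{t+1}\le q\,h(2k,y_t,k),\qquad y_t=\frac{u_t}{u_t+\ell'}.\tag{13}$$

First let $q=1/5$, which also covers smaller $q$, and let $k\ge1$. Take $\ell=2/3$, so that $x=10/13$. For $x>1/2$, the probability of a majority increases with the odd number of trials. Thus

$$h(2k+1,x,k+1)\ge h(3,x,2)=1900/2197>5/6,$$

and (12) holds. Markov's inequality gives $h(2k,y,k)\le2y$. It follows that $\ell'\ge\frac45\big(1-2(1-x)\big)=28/65$, and (13) gives

$$u_{t+1}\le2qu_t/\ell'\le\tfrac{13}{14}u_t.$$

For general $q<1/2$, take $\ell=1/2$, so that $x>1/2$. For large $k$, the law of large numbers gives (12) and $\ell'\ge1/2$. Then $y_t\le2u_t$ and $y_t\le y_*=q/(q+1/2)<1/2$. Chernoff's bound $h(2k,y,k)\le(4y(1-y))^k$, valid for $y\le1/2$, yields

$$u_{t+1}\le8q\,\big(4y_*(1-y_*)\big)^{k-1}u_t\le\tfrac{13}{14}u_t$$

for all large $k$.

In both cases $\rho_t^{(2)}\le(13/14)^t$ and $A_j^{(1)}\ge2/5$. Since $B_j^{(1)}+B_j^{(2)}\le1$, (3) holds with $\lambda_j=2/5$. Q.E.D.

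## Appendix III
## Passage from the Tree to the Samples

*Proof of Theorem 2:* The following statements are proved in turn.

1) It suffices to treat a set on which $f$ varies by at most a factor of two.
2) Near the root of the tree, the numbers of available children are well behaved with high probability.
3) The result of $t$ rounds near the root can then be found by examining at most $t^{4t}$ points.
4) The same examination of the samples gives the same result with high probability.
5) Few class 1 samples alive at time $t$ are deleted in any later round.
6) The sample to be classified is seldom near one that is.

*Details of Proof:* Put

$$M=t^3,\qquad\Lambda=2M/\lambda\le2t^3e^t,\qquad n=t^{4t}.$$

Throughout, $t$ is sufficiently large in terms of $K$.

**1)** Fix $f_0>0$ and let $\Gamma=\{x\in\Delta:f_0\le f(x)<2f_0\}$. We prove the stated bound, multiplied by $\mu(\Gamma)$, for $P[X\in\Gamma,\mathcal E]$. The theorem then follows by summing over $f_0=2^i$, $i\in\mathbb Z$. The limit may be taken under the sum because each term is at most $\mu(\Gamma)$. For the augmented rule, membership in $\Gamma$ refers to the Euclidean coordinate.

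Choose $r=r_N$ so that $Nf_0V(r)=\Lambda/2$. Then $r\to0$. Fix $x\in\Gamma$ and put

$$\Lambda_x=Nf(x)V(r)\in[\Lambda/2,\Lambda).$$

Give a pair of points at distance $r'$ the weight $Nf(x)V(r')$. This preserves the order of distances.

We consider a root located at $x$. It is either a class 1 sample, accompanied by $N-1$ others, or the unclassified sample, accompanied by $N$ others. We compare it with a root of the same kind on the tree with class probabilities $p_1(x),p_2(x)$. Only edges of weight at most $\Lambda_x$ will be followed, although availability is still defined on the whole tree.

**2)** Call a vertex *regular* if, for all $0\le i\le j\le t$,

a) at least $4K$ class 1 children of weight at most $M/\lambda_j$ are available at time $j$;

b) at most $8M\lambda_i/\lambda_j$ children of weight at most $M/\lambda_j$ are available at time $i$;

c) it has at most $2\Lambda$ children of weight at most $\Lambda_x$.

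Note that $M/\lambda_j\le\Lambda_x$. By Lemma 2 and (3), the three counts are Poisson. Their means are, respectively, at least $M-K$, at most $4M\lambda_i/\lambda_j$, and at most $\Lambda$. A Poisson variable $Y$ satisfies

$$P[Y<4K]\le2^{4K}e^{-\mathbb EY/2},\qquad P[Y>2\nu]\le e^{-\nu/3}\quad(\nu\ge\mathbb EY).$$

Each requirement thus fails with probability at most $C_Ke^{-M/2}$.

The expected number of vertices within $t+1$ steps of the root is at most $2\Lambda^{t+1}$. All of them are therefore regular, except with probability at most

$$6(t+1)^2\Lambda^{t+1}C_Ke^{-t^3/2}\le e^{-t^2}.$$

We also require that no class 2 vertex available at time $t$ be a child of the root, or a child of a class 1 child of the root. Since $A_t^{(2)}\le\rho_t^{(2)}\le\sigma$, this fails with probability at most $(\Lambda+\Lambda^2)\sigma\le2\Lambda^2\sigma$.

**3)** To *open* a point is to learn the classes and weights of all its neighbors of weight at most $\Lambda_x$. Define a procedure $\mathrm{Test}(v,j)$. It is called only when $v$ is known to be alive at time $j$, and so is its parent if it has a classified parent.

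a) Open $v$.

b) For each child $u$ of weight at most $M/\lambda_j$, call $\mathrm{Test}(u,0),\dots,\mathrm{Test}(u,j-1)$ in order, stopping as soon as $u$ is found to be deleted.

c) If fewer than $K$ of these children are alive at time $j$, abandon the search. Otherwise the $K$ nearest living neighbors of $v$ are among these children and the parent. Report the outcome of round $j$ for $v$.

By induction on $j$, the reports are correct on the tree. They are also correct for the samples, provided that opening a point for the first time never reveals a previously discovered point other than its parent.

If all opened vertices are regular, the search is never abandoned. The largest total number $n_j$ of calls generated by one $\mathrm{Test}(v,j)$ then satisfies

$$n_j\le1+\sum_{i<j}8M\frac{\lambda_i}{\lambda_j}\,n_i,$$

because $\mathrm{Test}(u,i)$ is called only for children alive at time $i$. Multiplying by $\lambda_j$ and using induction gives $\lambda_jn_j\le(1+8M)^j$.

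The complete search is as follows. For an unclassified root, open the root and determine which of its children are alive at time $t$. For a class 1 root, first determine whether the root is alive at time $t$. If it is, do the same for its children, and then for the children of those found alive. Each determination uses at most $t$ successive tests.

Only vertices within $t+1$ steps of the root are opened. When these are regular, there are at most $7\Lambda^2$ determinations. The number of points discovered is then at most

$$1+2\Lambda\cdot7\Lambda^2\cdot t\,(1+8M)^t/\lambda\le n.$$

We stop the search if it ever discovers more than $n$ points.

**4)** *Lemma:* For almost every $x\in\Gamma$, the searches on the samples and on the tree can be coupled so that the following holds, except with probability at most $2\kappa n^2+o(1)$ as $N\to\infty$. The two searches are identical, every sample discovered lies in $\Gamma$, and no first opening reveals a previously discovered point other than the parent.

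*Proof:* Let $x$ be a Lebesgue point of the functions $fp_s$ and $fp_s\mathbf 1_\Gamma$, $s=1,2$. All opened balls lie in the window $\{\|y-x\|\le(n+1)r\}$, with no restriction on the noise coordinates. The probability $\pi$ of the window tends to zero.

Let $N'\in\{N-1,N\}$ be the number of other samples. The binomial law with parameters $N',\pi$ is within total variation distance $\pi$ of the Poisson law of the same mean [17]. At a cost $o(1)$, we may therefore replace the class $s$ samples in the window by independent Poisson processes of intensities $N'f(y)p_s(y)$.

Couple these with homogeneous processes of intensities $Nf(x)p_s(x)$. Use common parts of intensities

$$\min\big(N'f(y)p_s(y),\,Nf(x)p_s(x)\big)\mathbf 1_\Gamma(y)$$

and independent remainders. By the Lebesgue point property, the expected number of remainder points in a ball of radius $r$ inside the window is $o(NV(r))=o(1)$, uniformly over such balls. For an augmented ball this uses its product form.

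Run the search on the common parts. It opens at most $n$ balls, independently of the remainders. With probability $1-o(1)$ these balls contain no remainder point. In that case the searches on the inhomogeneous and homogeneous processes coincide and discover only points of $\Gamma$.

It remains to compare the homogeneous process with the tree. When a point $v$ is first opened, propose a Poisson number, of mean $\Lambda_x$, of independent uniform points in $S(v,r)$, with independent classes. Their weights form a unit-rate Poisson process on $(0,\Lambda_x]$. Keeping every proposal generates the search on the tree. Discarding the proposals that fall in previously opened balls generates the new points of the homogeneous process.

Let $O=\{z:\varphi_r(z)>\kappa\}$. This set is symmetric, and its volume is at most $\kappa V(r)$ for large $N$. Make the proposals one at a time. Declare a failure if a proposal $z$ satisfies $z-z'\in O$ for some earlier point $z'$, or if it lies within $r$ of an earlier point other than its parent.

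For each $z'$, the first event has conditional probability at most $\kappa$. Before any failure, $z'-v\notin O$ for every earlier $z'\ne v$, so the second event has conditional probability $\varphi_r(z'-v)\le\kappa$. At most $n$ proposals are made. The probability of a failure is therefore at most $2\kappa n^2$. Without a failure, no proposal is discarded, and no first opening reveals an earlier point other than the parent. Q.E.D.

**5)** Define the following sets of samples.

- $I$ consists of the class 1 samples in $\Gamma$ that are alive at time $t$.
- $U$ consists of the members of $I$ that have no class 2 sample alive at time $t$ within distance $r$.

A member of $I$ is *good* if it belongs to $U$ and has at least $4K$ other members of $U$ within distance $r$. The other members of $I$ are *bad*. Put

$$\zeta=2\Lambda^2\sigma+e^{-t^2}+2\kappa n^2.$$

When the requirements of step 2) hold and the coupling succeeds, a class 1 root that is alive at time $t$ is good. Integration over $x$ and Fatou's lemma give

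$$\limsup_{N\to\infty}P[X_1\text{ is bad}]\le\zeta\mu(\Gamma).\tag{14}$$

We now use the standard edge count for the core of a graph. Join two members of $U$ when their distance is at most $r$. Remove vertices one at a time, as long as some vertex has fewer than $K$ remaining neighbors. Let $D$ be the set removed, and let $W=U\setminus D$.

Each removal destroys fewer than $K$ edges. The original degrees of the members of $D$ therefore sum to at most $2K|D|$. A good sample has degree at least $4K$, so at most half of $D$ is good. Every member of $I\setminus U$ is bad. Hence

$$|I\setminus W|\le2\,(\text{number of bad samples}).\tag{15}$$

Each member of $W$ has at least $K$ friends in $W$ within distance $r$. It has no living enemy within that distance from time $t$ onward. By induction on the rounds, no member of $W$ is ever deleted.

**6)** Apply steps 2)–4) to the unclassified root. For almost every $x\in\Gamma$, given $X=x$, the following holds except with probability at most $\zeta+o(1)$. Some member of $I$ lies within $r$ of $X$, and no class 2 sample alive at time $t$ does. If in addition no member of $I\setminus W$ lies within $r$ of $X$, then a member of $W$ does, and $\mathcal E$ does not occur.

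The sample $X$ is independent of the preclassified samples. The probability that it lies in $\Gamma$ and within $r$ of any given point is at most $2f_0V(r)=\Lambda/N$. By (15),

$$P[X\in\Gamma,\ X\text{ is within }r\text{ of }I\setminus W]\le2\Lambda\,P[X_1\text{ is bad}].$$

Together with (14), this gives

$$\limsup_{N\to\infty}P[X\in\Gamma,\ \mathcal E]\le(1+2\Lambda)\,\zeta\,\mu(\Gamma).$$

For large $t$,

$$(1+2\Lambda)\zeta\le6\Lambda^3\sigma+3\Lambda e^{-t^2}+6\Lambda\kappa t^{8t}\le48t^9\lambda^{-3}\sigma+e^{-t}+\kappa t^{9t}.$$

This is the bound required in step 1). Q.E.D.

## References

[1] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-13, pp. 21–27, 1967.

[2] D. L. Wilson, "Asymptotic properties of nearest neighbor rules using edited data," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-2, pp. 408–421, 1972.

[3] T. J. Wagner, "Convergence of the edited nearest neighbor," *IEEE Trans. Inform. Theory*, vol. IT-19, 1973.

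[4] C. S. Penrod and T. J. Wagner, "Another look at the edited nearest neighbor rule," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-7, 1977.

[5] I. Tomek, "An experiment with the edited nearest-neighbor rule," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, pp. 448–452, 1976.

[6] J. Koplowitz and T. A. Brown, "On the relation of performance to editing in nearest neighbor rules," *Pattern Recognition*, vol. 13, pp. 251–255, 1981.

[7] K. Hattori and M. Takahashi, "A new edited k-nearest neighbor rule in the pattern classification problem," *Pattern Recognition*, vol. 33, pp. 521–528, 2000.

[8] P. A. Devijver and J. Kittler, *Pattern Recognition: A Statistical Approach*. Englewood Cliffs, N.J.: Prentice-Hall, 1982.

[9] C. J. Stone, "Consistent nonparametric regression," *Ann. Statist.*, vol. 5, 1977.

[10] D. Bahri, H. Jiang, and M. Gupta, "Deep k-NN for noisy labels," in *Proc. Int. Conf. Machine Learning*, 2020.

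[11] A. Kontorovich and R. Weiss, "A Bayes consistent 1-NN classifier," in *Proc. Int. Conf. Artificial Intelligence and Statistics*, 2015.

[12] J. J. Ryu and Y.-H. Kim, "Minimax optimal algorithms with fixed-k-nearest neighbors," arXiv:2202.02464.

[13] D. Aldous and J. M. Steele, "The objective method: Probabilistic combinatorial optimization and local weak convergence," in *Probability on Discrete Structures*, H. Kesten, Ed. Berlin: Springer, 2004.

[14] A. E. Holroyd, J. B. Martin, and Y. Peres, "Stable matchings in high dimensions via the Poisson-weighted infinite tree," *Ann. Inst. Henri Poincaré Probab. Statist.*, vol. 56, 2020.

[15] Y. Kanoria and A. Montanari, "Majority dynamics on trees and the dynamic cavity method," *Ann. Appl. Probab.*, vol. 21, 2011.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge: Cambridge Univ. Press, 2017.

[17] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.
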